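# A Short Proof of Asymptotic Optimality of Model Averaging for Stable Time-Varying Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

SUMMARY

This paper gives a short, self-contained proof of the main theorem of Sun, Chen & Gao (2025), on the asymptotic optimality of feasible time-varying model averaging (TVMA) for vector autoregressions. We use their Conditions (C.1)–(C.5) and their moving average framework, which we make explicit as summable autoregressive and moving average coefficients, a bounded mean and bounded fourth moments. An example shows that some such stability requirement is indispensable. The proof rests on one observation: the estimated coefficient paths have small total variation. Summation by parts then reduces the problem to a single maximum of partial sums, which Doob's inequality controls. The argument also yields a convergence rate and requires only consistency of the covariance estimator.

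KEY WORDS: Asymptotic optimality; Bounded variation; Summation by parts; Time-varying weight

JEL Classification codes: C52, C53.

# 1 Introduction

When economic relationships change, so does the ranking of competing forecasting models, and it is natural to combine the models with weights that depend on time (Sun et al., 2021, 2023). Sun, Chen & Gao (2025), hereafter SCG, develop this idea for time-varying vector autoregressive (VAR) models. Their Theorem 1 states that, under sufficient misspecification, the selected weights asymptotically attain the smallest local quadratic loss.

Results of this type go back to Li (1987), Hansen (2007) and Wan et al. (2010); see Liao et al. (2019) for VAR models and Zhuang et al. (2026) for spatially varying coefficients. The customary proof expands the criterion and shows, term by term, that the remainders are uniformly small relative to the risk. An estimated error variance is then handled by a further argument. SCG report an optimality result for known covariance, and tools built on the theory of time-varying vector moving average (VMA) processes. That theory uses a time-varying Beveridge–Nelson decomposition (Yan et al., 2020). The oracle inequalities of Peng (2025, 2026) offer another route in regression, but do not directly cover a smoothing matrix that depends on the errors.

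The time-varying VAR setting presents three difficulties. First, the local estimators use the same innovations as the criterion, so the cross term is not a martingale. Second, misspecification is measured by an expected loss, whereas the theorem concerns the realized loss. Third, both the number of models and the number of estimation dates diverge.

We meet these difficulties with one inequality, (A.1) below. It replaces the sample outer products in a quadratic form by their expectations, at a cost proportional to the total variation of the coefficients. Because it holds sample path by sample path, the coefficients may depend on the data in any way. Our contributions are as follows.

(i). The same inequality handles the normal equations, the loss and the cross term. We need no stationary approximation, Beveridge–Nelson decomposition, bias expansion or union bound over models, and no preliminary theorem for known covariance. Beyond elementary inequalities, the only tool is Doob's $L^2$ inequality.

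(ii). We do not assume that the rate in Condition (C.1) holds for the maximum over models and dates, that the pseudo-true coefficients are bounded, or that the design matrices are well conditioned. What is needed of these properties is proved.

(iii). We obtain a rate for the loss ratio and allow Condition (C.5) to be replaced by consistency. The proof also covers any number of sub-models formed from the first $S$ lags.

The individual devices are classical. Integration by parts against a kernel of bounded variation appears in Nadaraya (1965). Dahlhaus & Polonik (2009), the closest work in method, study quadratic forms of locally stationary processes indexed by functions of bounded variation. Applying Doob's inequality lag by lag follows McLeish (1975), and comparing sample and population normal equations of growing order follows Berk (1974). What we add is the use of the variation bound on the estimated, averaged coefficient paths themselves.

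We know of no proof of the theorem other than that of SCG. The version of their paper available to us omits the appendices, so our comparison is with the route described in its main text and with the customary argument above.

Section 2 recalls the method, Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof. Appendix B discusses the stability condition and is not used in the proof.

# 2 Time-varying model averaging

## 2.1 Model framework

Let $\tau_r=r/T$. The series $\mathbf y_r$, of fixed dimension $K$, satisfies

$$\mathbf y_r=\boldsymbol\mu_r+\boldsymbol\epsilon_r,\qquad \boldsymbol\mu_r=\mathbf a(\tau_r)+\sum_{j\ge1}\mathbf A_j(\tau_r)\mathbf y_{r-j},\qquad \boldsymbol\epsilon_r=\boldsymbol\omega(\tau_r)\mathbf u_r. \tag{2.1}$$

The coefficient functions are constant on $\tau\le0$. On $[0,1]$, $\boldsymbol\omega$ is continuous and $\boldsymbol\omega\boldsymbol\omega'$ is positive definite. We write $\boldsymbol\Sigma_r=\boldsymbol\omega(\tau_r)\boldsymbol\omega(\tau_r)'$. With $I_r=\sigma(\mathbf u_j:j\le r)$, the innovations satisfy $\mathbb E(\mathbf u_r|I_{r-1})=\mathbf 0$ and $\mathbb E(\mathbf u_r\mathbf u_r'|I_{r-1})=\mathbf I_K$.

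Candidate $s\in\{1,\dots,S\}$ has regressors $\mathbf z^{(s)}_{r-1}=(1,\mathbf y_{r-1}',\dots,\mathbf y_{r-s}')'$. Given a kernel $k$ and a bandwidth $l$, put

$$k_{jr}=k\Big(\frac{j-r}{Tl}\Big),\qquad \widetilde{\mathbf z}_{jr}=\Big(1,\frac{j-r}{Tl}\Big)'\otimes\mathbf z^{(s)}_{j-1}.$$

The local linear estimator $\widehat{\mathbf A}^{(s)}(\tau_r)$ is the upper half of the solution $\widehat{\boldsymbol\theta}_r$ of

$$\mathbf G_r\widehat{\boldsymbol\theta}_r=\mathbf g_r,\qquad \mathbf G_r=\sum_{j=S+1}^Tk_{jr}\widetilde{\mathbf z}_{jr}\widetilde{\mathbf z}_{jr}',\qquad \mathbf g_r=\sum_{j=S+1}^Tk_{jr}\widetilde{\mathbf z}_{jr}\mathbf y_j', \tag{2.2}$$

where the index $s$ is suppressed. Coefficient matrices are padded with zero rows for omitted regressors. For $\mathbf w$ in the unit simplex $\mathcal W\subset\mathbb R^S$, define

$$\widehat{\mathbf A}(\tau_r,\mathbf w)=\sum_sw^{(s)}\widehat{\mathbf A}^{(s)}(\tau_r),\qquad \widehat{\boldsymbol\mu}_r(\mathbf w)=\widehat{\mathbf A}(\tau_r,\mathbf w)'\mathbf z^{(S)}_{r-1}.$$

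## 2.2 Weight choice criterion

Let $\widehat{\boldsymbol\Sigma}_t$ be the average, with weights proportional to $k_{rt}$, of the outer products of the residuals of model $S$. The feasible weight vector $\widehat{\mathbf w}^F_t$ minimizes over $\mathcal W$

$$\mathrm{TVMA}^F_{t,T}(\mathbf w)=\sum_{r=S+1}^Tk_{rt}\big(\mathbf y_r-\widehat{\boldsymbol\mu}_r(\mathbf w)\big)'\widehat{\boldsymbol\Sigma}_t^{-1}\big(\mathbf y_r-\widehat{\boldsymbol\mu}_r(\mathbf w)\big)+\lambda_TK^2\sum_sw^{(s)}s. \tag{2.3}$$

The infeasible vector $\widehat{\mathbf w}_t$ uses $\boldsymbol\Sigma_t$ in place of $\widehat{\boldsymbol\Sigma}_t$.

# 3 Asymptotic properties

## 3.1 Asymptotic optimality

The local loss is

$$L_{t,T}(\mathbf w)=\sum_{r=S+1}^Tk_{rt}\big(\boldsymbol\mu_r-\widehat{\boldsymbol\mu}_r(\mathbf w)\big)'\boldsymbol\Sigma_t^{-1}\big(\boldsymbol\mu_r-\widehat{\boldsymbol\mu}_r(\mathbf w)\big).$$

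Replacing each $\widehat{\mathbf A}^{(s)}$ by its limit $\mathbf A^{(s)*}$ from Condition (C.1) defines $\mathbf A^*(\tau_r,\mathbf w)$ and $L^*_{t,T}(\mathbf w)$. We write $\|\cdot\|$ for the Frobenius norm and $\zeta_{\min},\zeta_{\max}$ for the extreme singular values. Set

$$\xi_{t,T}=\inf_{\mathbf w\in\mathcal W}\mathbb EL^*_{t,T}(\mathbf w),\qquad \delta_T=\zeta_{\max}\big(\widehat{\boldsymbol\Sigma}_t^{-1}-\boldsymbol\Sigma_t^{-1}\big).$$

Limits are taken as $T\to\infty$. The positive constants $c$ and $C$ do not depend on $T$, the date, the model or the weights.

**Condition (C.0).** *The process $\mathbf y_r$ is adapted to $\{I_r\}$, and for $1\le r\le T$,*

$$\mathbf y_r=\mathbf m_r+\sum_{i\ge0}\mathbf B_{r,i}\mathbf u_{r-i},\qquad \max_r\|\mathbf m_r\|+\sum_{i\ge0}\max_r\|\mathbf B_{r,i}\|\le C,$$

*with nonrandom coefficients that may depend on $T$. In addition, $\sum_j\sup_\tau\|\mathbf A_j(\tau)\|<\infty$ and $\sup_{r\in\mathbb Z}\mathbb E\|\mathbf u_r\|^4<\infty$.*

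**Remark 1.** *Condition (C.0) is our explicit form of the VMA($\infty$) framework that SCG announce in their introduction. It is not one of their numbered conditions. Its summability requirement on $\mathbf B_{r,i}$ is weaker than that in Assumption 1 of Yan et al. (2020). Its moment bound includes presample innovations, as in Assumption 2 of Yan et al. (2021). For continuous, summable coefficients, Appendix B.1 derives the representation from the root condition that SCG state in their Section 4. Appendix B.2 shows that the theorem is false if arbitrary solutions of (2.1) are admitted.*

The remaining conditions are those of SCG.

**Condition (C.1).** *There are nonrandom $\mathbf A^{(s)*}(\tau_r)$ such that, for each model $s$ and date $r$, $\|\widehat{\mathbf A}^{(s)}(\tau_r)-\mathbf A^{(s)*}(\tau_r)\|=O_p(S^{1/2}(Tl)^{-1/2})$.*

**Condition (C.2).** *The kernel is a symmetric probability density that is Lipschitz on $[-1,1]$ and zero elsewhere.*

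**Condition (C.3).** *The bandwidth is a positive constant times $T^{-\lambda}$, where $\lambda>0$.*

**Condition (C.4).** *$S\to\infty$, $S(Tl)^{-1/2}\to0$, $\lambda_T\to\infty$, $S\lambda_T/\xi_{t,T}\to0$ and $S^4Tl/\xi_{t,T}^2\to0$.*

**Condition (C.5).** *$\delta_TSTl/\xi_{t,T}=o_p(1)$.*

**Condition (C.5)′.** *$\delta_T=o_p(1)$.*

**Remark 2.** *The ranges $1\le s\le S$ and $S<r\le T$ move with $T$, so a given model or date means a deterministic sequence in the relevant range. We apply Condition (C.1) along just one such sequence of pairs $(s,r)$.*

**Theorem 1.** *Suppose that Conditions (C.0)–(C.4) hold, together with either (C.5) or (C.5)′. Then, at any given date $t$,*

$$\frac{L_{t,T}(\widehat{\mathbf w}^F_t)}{\inf_{\mathbf w\in\mathcal W}L_{t,T}(\mathbf w)}=1+O_p\Big(\delta_T+\frac{S^2\sqrt{Tl}+S\lambda_T}{\xi_{t,T}}\Big)\xrightarrow{p}1. \tag{3.1}$$

The convergence under Condition (C.5) is Theorem 1 of SCG. The proof shows that $\xi_{t,T}=O(STl)$, so (C.5)′ is the weaker of the two alternatives.

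## 3.2 Known covariance and non-nested models

**Corollary 1.** *(a) Under Conditions (C.0)–(C.4), (3.1) holds for $\widehat{\mathbf w}_t$ with $\delta_T=0$.*

*(b) Let the candidates be any nonrandom family of subvectors of $\mathbf z^{(S)}_{r-1}$, each penalized by its largest lag. If the conditions of Theorem 1 hold for this family, with $S$ denoting the maximal lag, then so does (3.1).*

Part (b) places no further restriction on the number of candidates, which may be exponential in $S$.

# 4 Conclusion

For a stable time-varying VAR under the conditions of SCG, asymptotic optimality follows from one maximal inequality and a bound on the variation of the estimated coefficients. Estimated covariance matrices and non-nested candidates require no separate treatment. We have not tried to optimize the power of $S$ in (3.1), and we do not address the other theorems of SCG.

# Appendix A: Proofs of the main results

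## A.1 Notation and the basic inequality

Write $n=Tl$. Conditions (C.3)–(C.4) give $n\to\infty$, $n=o(T)$ and $S=o(\sqrt n)$. Let $J$ and $J^+$ be the sets of dates in $\{S+1,\dots,T\}$ within distance $n$ and $2n$ of $t$, respectively. The loss involves only dates in $J$, and the estimators at those dates involve only summands from $J^+$.

Replace the constant regressor $1$ by $\sqrt S$, and divide the intercept rows of $\widehat{\mathbf A}^{(s)}$ and $\mathbf A^{(s)*}$ by $\sqrt S$. This changes no fitted value and preserves (C.1). Put

$$\mathbf z_{r-1}=(\sqrt S,\mathbf y_{r-1}',\dots,\mathbf y_{r-S}')',\qquad \mathbf x_r=(\mathbf y_r',\boldsymbol\mu_r',\mathbf z_{r-1}')',\qquad \boldsymbol\Gamma_r=\mathbb E\mathbf x_r\mathbf x_r'.$$

By (C.0), $\|\boldsymbol\Gamma_r\|\le\mathbb E\|\mathbf x_r\|^2\le CS$. Define

$$D=\max_{[p,q]\subset J^+}\Big\|\sum_{r=p}^q(\mathbf x_r\mathbf x_r'-\boldsymbol\Gamma_r)\Big\|,\qquad V(\mathbf F)=\max_r\|\mathbf F_r\|+\sum_r\|\mathbf F_{r+1}-\mathbf F_r\|,$$

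where $\mathbf F$ is any sequence indexed by an interval of dates in $J^+$.

If $\mathbf P_r=\sum_{j=p}^r\mathbf X_j$, summation by parts gives

$$\sum_{r=p}^q\mathbf F_r\mathbf X_r=\mathbf F_q\mathbf P_q-\sum_{r=p}^{q-1}(\mathbf F_{r+1}-\mathbf F_r)\mathbf P_r.$$

Take $\mathbf X_r=\mathbf x_r\mathbf x_r'-\boldsymbol\Gamma_r$. For all scalars $f_r$ and square matrices $\mathbf F_r$, **random or not**, we obtain

$$\Big\|\sum_rf_r(\mathbf x_r\mathbf x_r'-\boldsymbol\Gamma_r)\Big\|\le D\,V(f),\qquad \Big|\sum_r\mathbf x_r'\mathbf F_r\mathbf x_r-\sum_r\operatorname{tr}(\mathbf F_r\boldsymbol\Gamma_r)\Big|\le D\,V(\mathbf F). \tag{A.1}$$

Lemma 1 bounds $D$, and Lemma 2 bounds $V$ for the estimated paths. Both use only (C.0)–(C.3) and $S=o(\sqrt n)$.

## A.2 Two lemmas

**Lemma 1.** *$\mathbb ED^2\le CS^2n$.*

*Proof.* Each coordinate $v_r$ of $\mathbf x_r$ is a sum, convergent in $L^4$, of a nonrandom term $m_r$ and terms $\mathbf b_{r,i}'\mathbf u_{r-i}$, $i\ge0$. Call $\max_r|m_r|$ and $\max_r\|\mathbf b_{r,i}\|$ the sizes of these terms, and let $[v]$ be the sum of the sizes. By (C.0) and $\boldsymbol\mu_r=\mathbf y_r-\boldsymbol\epsilon_r$, we have $[v]\le C$, except that $[v]=\sqrt S$ for the constant regressor. Hence $\sum_v[v]^2\le CS$.

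Multiply two terms, of sizes $\beta$ and $\widetilde\beta$, and subtract the mean. If both are nonrandom, the result is zero. Otherwise it is a martingale difference with respect to $\{I_{r-i}\}_r$, where $i$ is the smallest lag present. This follows from $\mathbb E(\mathbf u_r\mathbf u_r'|I_{r-1})=\mathbf I_K$ when both terms have lag $i$, and from $\mathbb E(\mathbf u_r|I_{r-1})=\mathbf 0$ when only one does. Its variance is at most $C\beta^2\widetilde\beta^2$.

Doob's inequality states that $\mathbb E\max_{m\le N}M_m^2\le4\mathbb EM_N^2$ for a square-integrable martingale. A sum over an interval is a difference of two partial sums, so the largest such sum of our martingale differences has $L^2$ norm at most $C\sqrt n\,\beta\widetilde\beta$. Adding over pairs of terms by Minkowski's inequality gives

$$\mathbb E\max_{[p,q]\subset J^+}\Big|\sum_{r=p}^q(v_r\widetilde v_r-\mathbb Ev_r\widetilde v_r)\Big|^2\le Cn[v]^2[\widetilde v]^2. \tag{A.2}$$

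Now sum over all pairs of coordinates $v,\widetilde v$. ∎

**Lemma 2.** *For paths indexed by $r\in J$,*

$$\sup_{\mathbf w,r}\|\mathbf A^*(\tau_r,\mathbf w)\|=O(1),\qquad \sup_{\mathbf w,r}\|\widehat{\mathbf A}(\tau_r,\mathbf w)-\mathbf A^*(\tau_r,\mathbf w)\|=O_p(S/\sqrt n),$$

$$\sup_{\mathbf w}V\big(\widehat{\mathbf A}(\cdot,\mathbf w)\big)=O_p(S).$$

*Proof.* By convexity it suffices to bound the maxima over single models.

*Step 1: one moment matrix for all models.* The function $\mathbf H(v)=k(v)(1,v)'(1,v)$ is positive semidefinite and has bounded variation on $\mathbb R$. For every model, $\mathbf G_r$ and $\mathbf g_r$ are submatrices of

$$\mathbf M_r=\sum_{j\in J^+}\mathbf H\big((j-r)/n\big)\otimes\mathbf x_j\mathbf x_j'.$$

The first inequality in (A.1) and the triangle inequality give, respectively,

$$\max_r\|\mathbf M_r-\mathbb E\mathbf M_r\|\le CD=O_p(S\sqrt n),\qquad \sum_r\|\mathbf M_{r+1}-\mathbf M_r\|\le C\sum_{j\in J^+}\|\mathbf x_j\|^2=O_p(Sn). \tag{A.3}$$

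*Step 2: invertibility.* Let $\mathbf v=(\mathbf y_{j-1}',\dots,\mathbf y_{j-S}')'$. Stacking (2.1) at these $S$ dates gives $\boldsymbol\Phi\mathbf v=\mathbf e+\mathbf p$. Here $\mathbf e$ stacks the innovations, and $\mathbf p$ is $I_{j-S-1}$-measurable and so uncorrelated with $\mathbf e$. The matrix $\boldsymbol\Phi$ is block triangular with identity diagonal. Splitting it into its block diagonals shows that $\zeta_{\max}(\boldsymbol\Phi)\le1+\sum_i\sup_\tau\|\mathbf A_i(\tau)\|$. Since $\boldsymbol\Phi\operatorname{Var}(\mathbf v)\boldsymbol\Phi'\succeq\operatorname{Var}(\mathbf e)\succeq c\mathbf I$, it follows that $\operatorname{Var}(\mathbf v)\succeq c\mathbf I$.

For $f=\alpha\sqrt S+\mathbf b'\mathbf v$ we therefore have $\|\mathbf b\|^2\le C\,\mathbb Ef^2$. Also $|\alpha|\le|\mathbb Ef|+C\|\mathbf b\|$, because $\|\mathbb E\mathbf v\|\le C\sqrt S$. Thus $\mathbb E\mathbf z_{j-1}\mathbf z_{j-1}'\succeq c\mathbf I$.

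For large $T$, at least one half of the window around any $r$ lies in $\{S+1,\dots,T\}$. The Riemann sums of $\mathbf H$ over the two halves do not depend on $r$, and they converge to the positive definite matrices $\int_0^1\mathbf H$ and $\int_{-1}^0\mathbf H$. Hence $\mathbb E\mathbf G_r\succeq cn\mathbf I$. By (A.3) and $S=o(\sqrt n)$, with probability tending to one, $\zeta_{\min}(\mathbf G_r)\ge cn/2$ for all models and all $r\in J$ simultaneously. We work on this event.

*Step 3: perturbation.* Whenever $\mathbf G\boldsymbol\theta=\mathbf g$, we have $\widehat{\boldsymbol\theta}_r-\boldsymbol\theta=\mathbf G_r^{-1}\{(\mathbf g_r-\mathbf g)-(\mathbf G_r-\mathbf G)\boldsymbol\theta\}$, and so

$$\|\widehat{\boldsymbol\theta}_r-\boldsymbol\theta\|\le Cn^{-1}\big(\|\mathbf g_r-\mathbf g\|+\|\mathbf G_r-\mathbf G\|\,\|\boldsymbol\theta\|\big). \tag{A.4}$$

First take $\boldsymbol\theta=\bar{\boldsymbol\theta}_r=(\mathbb E\mathbf G_r)^{-1}\mathbb E\mathbf g_r$. This is bounded, because a least squares projection does not increase the second moment:

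$$cn\|\bar{\boldsymbol\theta}_r\|^2\le\sum_jk_{jr}\mathbb E\|\bar{\boldsymbol\theta}_r'\widetilde{\mathbf z}_{jr}\|^2\le\sum_jk_{jr}\mathbb E\|\mathbf y_j\|^2\le Cn.$$

Then (A.3)–(A.4) give $\max_{s,r}\|\widehat{\boldsymbol\theta}_r-\bar{\boldsymbol\theta}_r\|=O_p(S/\sqrt n)$, and hence $\max_{s,r}\|\widehat{\boldsymbol\theta}_r\|=O_p(1)$. Next take $\boldsymbol\theta=\widehat{\boldsymbol\theta}_{r+1}$ in (A.4) and sum over $r$. The second bound in (A.3) proves the third assertion.

Finally, let $\bar{\mathbf A}^{(s)}_r$ be the upper half of $\bar{\boldsymbol\theta}_r$, and put $d_T=\max_{s,r}\|\bar{\mathbf A}^{(s)}_r-\mathbf A^{(s)*}(\tau_r)\|$. The maximum is attained at a nonrandom pair $(s_T,r_T)$. Condition (C.1) at this pair and the triangle inequality give $d_T=O_p(S/\sqrt n)$. As $d_T$ is nonrandom, $d_T=O(S/\sqrt n)$. The first two assertions follow. ∎

## A.3 Proof of Theorem 1

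Sums run over $r\in J$, and all bounds hold for the supremum over $\mathbf w\in\mathcal W$. Put

$$\boldsymbol\Theta_r=\big(\mathbf 0,\ \mathbf I_K,\ -\widehat{\mathbf A}(\tau_r,\mathbf w)'\big)',\qquad \boldsymbol\Pi=(\mathbf I_K,\ -\mathbf I_K,\ \mathbf 0)',$$

so that $\boldsymbol\Theta_r'\mathbf x_r=\boldsymbol\mu_r-\widehat{\boldsymbol\mu}_r(\mathbf w)$ and $\boldsymbol\Pi'\mathbf x_r=\boldsymbol\epsilon_r$. Lemma 2 gives $\max_r\|\boldsymbol\Theta_r\|=O_p(1)$ and $V(\boldsymbol\Theta)=O_p(S)$. The kernel weights satisfy $V(k_{\cdot t})\le C$. By the product rule

$$V(\mathbf F\widetilde{\mathbf F})\le V(\mathbf F)\max_r\|\widetilde{\mathbf F}_r\|+V(\widetilde{\mathbf F})\max_r\|\mathbf F_r\|$$

and Lemma 1, both choices of $\mathbf F$ below have $D\,V(\mathbf F)=O_p(S^2\sqrt n)$.

*The loss.* Take $\mathbf F_r=k_{rt}\boldsymbol\Theta_r\boldsymbol\Sigma_t^{-1}\boldsymbol\Theta_r'$, and define $\mathbf F_r^*$ likewise from $\mathbf A^*$. Then $L_{t,T}(\mathbf w)=\sum_r\mathbf x_r'\mathbf F_r\mathbf x_r$ and $\mathbb EL^*_{t,T}(\mathbf w)=\sum_r\operatorname{tr}(\mathbf F_r^*\boldsymbol\Gamma_r)$. Lemma 2 gives $\max_r\|\mathbf F_r-\mathbf F_r^*\|=O_p(S/\sqrt n)$, so (A.1) yields

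$$|L_{t,T}(\mathbf w)-\mathbb EL^*_{t,T}(\mathbf w)|\le D\,V(\mathbf F)+CSn\max_r\|\mathbf F_r-\mathbf F_r^*\|=O_p(S^2\sqrt n). \tag{A.5}$$

*The cross term.* Let $\mathbf Q=O_p(1)$ be any random $K\times K$ matrix, and take $\mathbf F_r=k_{rt}\boldsymbol\Theta_r\mathbf Q\boldsymbol\Pi'$. Since $\boldsymbol\Pi'\boldsymbol\Gamma_r=\mathbb E\boldsymbol\epsilon_r\mathbf x_r'=(\boldsymbol\Sigma_r,\mathbf 0,\mathbf 0)$, we have $\boldsymbol\Pi'\boldsymbol\Gamma_r\boldsymbol\Theta_r=\mathbf 0$ whatever the value of the estimator. Thus $\operatorname{tr}(\mathbf F_r\boldsymbol\Gamma_r)=0$, and (A.1) yields

$$\sum_rk_{rt}\big(\boldsymbol\mu_r-\widehat{\boldsymbol\mu}_r(\mathbf w)\big)'\mathbf Q\boldsymbol\epsilon_r=O_p(S^2\sqrt n). \tag{A.6}$$

*Conclusion.* The matrices $\mathbf F_r^*$ are bounded, so $\xi_{t,T}\le CSn$ and (C.5) implies (C.5)′. In either case $\eta=\zeta_{\max}(\boldsymbol\Sigma_t)\delta_T=o_p(1)$, and we may take $\mathbf Q=\widehat{\boldsymbol\Sigma}_t^{-1}$. For every vector $\mathbf v$,

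$$|\mathbf v'(\mathbf Q-\boldsymbol\Sigma_t^{-1})\mathbf v|\le\eta\,\mathbf v'\boldsymbol\Sigma_t^{-1}\mathbf v.$$

Expanding the square in (2.3) and using (A.6) therefore gives

$$\Big|\mathrm{TVMA}^F_{t,T}(\mathbf w)-\sum_rk_{rt}\boldsymbol\epsilon_r'\mathbf Q\boldsymbol\epsilon_r-L_{t,T}(\mathbf w)\Big|\le\eta L_{t,T}(\mathbf w)+O_p(S^2\sqrt n+S\lambda_T).$$

The sum on the left does not depend on $\mathbf w$. Comparing $\widehat{\mathbf w}_t^F$ with a minimizer of $L_{t,T}$, we obtain

$$(1-\eta)L_{t,T}(\widehat{\mathbf w}^F_t)\le(1+\eta)\inf_{\mathbf w}L_{t,T}(\mathbf w)+O_p(S^2\sqrt n+S\lambda_T).$$

Condition (C.4) gives $S^2\sqrt n+S\lambda_T=o(\xi_{t,T})$, so (A.5) shows that $\inf_{\mathbf w}L_{t,T}(\mathbf w)=\xi_{t,T}(1+o_p(1))$. Divide by this infimum. Since the ratio in (3.1) is at least one, the theorem follows. ∎

## A.4 Proof of Corollary 1

For (a), take $\mathbf Q=\boldsymbol\Sigma_t^{-1}$ and $\eta=0$. For (b), note that the proof used only two structural properties of the candidates. Their regressors are subvectors of $\mathbf z_{r-1}$, and the penalty lies in $[0,\lambda_TK^2S]$. ∎

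# Appendix B: Discussion of Condition (C.0)

## B.1 Verification from the root condition

**Proposition 1.** *Suppose that $\mathbf a$ is bounded, each $\mathbf A_j$ is continuous, and $\sum_j\sup_\tau\|\mathbf A_j(\tau)\|<\infty$. Suppose also that $\boldsymbol\Phi(\tau,z)=\mathbf I_K-\sum_j\mathbf A_j(\tau)z^j$ is nonsingular for $\tau\in[0,1]$ and $|z|\le1$. Then, for large $T$, any solution of (2.1) on $r\le T$ with $\sup_r\mathbb E\|\mathbf y_r\|<\infty$ is adapted and has the representation in (C.0).*

*Proof.* The series $\sum_{j\ge0}f_j(\tau)z^j$ with continuous $f_j$ and $\sum_j\sup_\tau|f_j|<\infty$ form a commutative unital Banach algebra. Its characters are the evaluations at points $(\tau,z)$ with $|z|\le1$. An element of such an algebra is invertible if no character vanishes on it (Rudin, 1991, Theorem 11.5). Applying this to $\det\boldsymbol\Phi$ and using Cramer's rule gives $\boldsymbol\Phi(\tau,z)^{-1}=\sum_i\boldsymbol\Psi_i(\tau)z^i$, where $\psi_i=\sup_\tau\|\boldsymbol\Psi_i(\tau)\|$ is summable.

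Causal filters $\mathbf v\mapsto(\sum_i\mathbf C_{r,i}\mathbf v_{r-i})_{r\le T}$ are complete under the submultiplicative norm $\sum_i\sup_r\|\mathbf C_{r,i}\|$, and they act on $L^1$-bounded sequences. Let $\boldsymbol\Phi_T$ and $\boldsymbol\Psi_T$ be the filters whose coefficients at date $r$ are those of $\boldsymbol\Phi(\tau_r,\cdot)$ and of its inverse. The norm of $\boldsymbol\Psi_T\boldsymbol\Phi_T-\mathbf I$ is at most

$$\sum_{i,j}\psi_i\sup_r\|\mathbf A_j(\tau_{r-i})-\mathbf A_j(\tau_r)\|,$$

which tends to zero by uniform continuity and dominated convergence. By the Neumann series, $(\boldsymbol\Psi_T\boldsymbol\Phi_T)^{-1}\boldsymbol\Psi_T$ is a left inverse of $\boldsymbol\Phi_T$ with bounded norm for large $T$. Apply it to $(\boldsymbol\Phi_T\mathbf y)_r=\mathbf a(\tau_r)+\boldsymbol\omega(\tau_r)\mathbf u_r$. ∎

## B.2 Failure without a restriction on the solution

**Proposition 2.** *There is a solution of (2.1), with Gaussian innovations, for which (C.1)–(C.5) hold but the ratio in (3.1) exceeds $16$ with probability tending to one.*

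*Proof.* Take $K=1$, $a=0$, $\omega=1$, $A_j=4^{-j}$ and independent standard normal $u_r$. The stationary solution $y^0$ obeys $y^0_r-y^0_{r-1}/2=u_r-u_{r-1}/4$ and satisfies (C.0). Another solution is

$$y_r=y_r^0+c_T2^{-r}\mathbb 1_{E_T},\qquad E_T\in I_0,\quad \mathbb P(E_T)=1/T.$$

Let $t=\lfloor T/2\rfloor$, $l=T^{-1/5}$, $S=\lfloor\ln T\rfloor$ and $\lambda_T=T^2$. Statements in probability may be checked on $y^0$.

Let $\phi_s(B)y_r^0$, with $B$ the lag operator, be the error of the best linear predictor from $s$ lags, and let $\sigma_s^2$ be its variance. Then $\phi_0=1$ and $\sigma_0^2=13/12$. The variable $u_r-u_{r-1}/4$ is orthogonal to $y^0_{r-2},y^0_{r-3},\dots$, so projecting it on $\phi_{s-1}(B)y^0_{r-1}$ gives

$$\phi_s(z)=1-\frac z2+\frac{z\,\phi_{s-1}(z)}{4\sigma_{s-1}^2},\qquad \sigma_s^2-1=\frac{\sigma_{s-1}^2-1}{16\sigma_{s-1}^2}.$$

By induction, $\phi_s(2)>0$ and the absolute coefficients of $\phi_s$ sum to at most $2$.

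Take these predictors, with zero intercept, as $\mathbf A^{(s)*}$. The estimation error is the upper half of $\mathbf G_r^{-1}\sum_jk_{jr}\widetilde{\mathbf z}_{jr}\phi_s(B)y_j^0$. Since $\mathbb Ey_r^0=0$, Step 2 of Lemma 2 applies without rescaling the constant regressor. Each of the $2(s+1)$ coordinates of the sum is centred and has variance $O(n)$, by (A.2) and summation by parts. This proves (C.1).

For the solution $y$, the pseudo-true approximation error contains the extra term $c_T2^{-r}\mathbb 1_{E_T}\sum_sw^{(s)}\phi_s(2)$. As $\min_{s\le S}\phi_s(2)>0$, we can choose $c_T$ so that $\xi_{t,T}\ge T^3$, which gives (C.4).

The bounds (A.5)–(A.6) use no condition on $\xi_{t,T}$, so they apply to $y^0$. With $\mathbf Q=1$, (A.6) gives $\widehat\Sigma_t\ge1+o_p(1)$. Hence $\delta_T=O_p(1)$ and (C.5) holds.

Comparing the criterion at $\widehat{\mathbf w}_t^F$ with its value at model 1 gives $\lambda_T(1-\widehat w_t^{F(1)})=O_p(n)$, so $\widehat w_t^{F(1)}\xrightarrow{p}1$. By (A.5) for $y^0$, $L_{t,T}(\widehat{\mathbf w}_t^F)/n\xrightarrow{p}\sigma_1^2-1$, while the loss of model 2 divided by $n$ tends in probability to $\sigma_2^2-1$. The quotient of these limits is $16\sigma_1^2>16$. ∎
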